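# Multiscale Flatness-Aware Langevin Dynamics and the Minimax Rate for Learning Flat Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Flatness-aware Langevin dynamics (fSGLD) is motivated by test performance, but its guarantees concern the objective it is run on. We determine how well one can learn from $n$ examples when all that is known about a bounded nonconvex loss is that a good flat parameter exists. This parameter has norm at most $R$, risk at most $\nu$, and per-example Hessian trace of size at most $T$ under Gaussian weight perturbations. Let $\rho=TR^2/n\in[1/n,1]$. For learners that see the loss averaged over batches of $m$ examples, we prove that the minimax excess risk is, up to universal constants,
$$\sqrt\rho+\min\Big\{\frac{m\rho}{\log(2+m\sqrt\rho)},\ (\nu\rho)^{1/3}\Big\}.$$
On noisy problems, every method defined by the training-loss landscape is therefore limited to the rate $n^{-1/3}$, whatever notion of flatness it uses. This includes the Gibbs measure targeted by fSGLD. Per-example flatness gives $n^{-1/2}$, and a multiscale version of fSGLD attains this rate with no dependence on the dimension. If per-example traces are bounded below, drawing the perturbation scale of fSGLD from a heavy-tailed law already gives $n^{-1/2}\log n$, while every fixed scale remains at $n^{-1/3}$.

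## 1. Introduction

A training algorithm is judged by its loss on data it has not seen. The flat minima hypothesis (Hochreiter & Schmidhuber, 1997) proposes that this loss is small at minimizers around which the training loss rises slowly. Many algorithms are designed to find such points, among them Entropy-SGD (Chaudhari et al., 2017), SAM (Foret et al., 2021) and Entropy-MCMC (Li & Zhang, 2024).

Bruno et al. (2026) gave this program a global optimization theory. Their algorithm, fSGLD, is stochastic gradient Langevin dynamics (SGLD) with gradients taken at Gaussian perturbations of the weights. They tie the perturbation scale to the inverse temperature by $\sigma=\beta^{-(1+\eta)/4}$ and compare the iterates with a Gibbs measure for the loss plus $\sigma^2/2$ times its Hessian trace. On a fixed training set, this is a statement about the training objective. It leaves open the question behind the method: *if a good flat parameter exists, how many examples are needed to match it, and does a bias toward flatness reduce that number?*

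Existing generalization bounds do not settle this. Hessian-based bounds such as that of Zhang et al. (2024) control the trace throughout the hypothesis space, so there are no sharp minima to avoid. Standard PAC-Bayes bounds need flatness only around one point, but they give excess risk $n^{-1/3}$ when the optimal risk is positive. To our knowledge, it was not known whether this rate is a weakness of the bounds, of the algorithms, or of the problem.

In this work, we show that it is a weakness of the algorithms, and we identify its cause. No learner that sees only the training-loss landscape can beat $n^{-1/3}$ in the worst case. The Gibbs measure of plain SGLD attains this rate, so no flatness bias computed from the landscape improves it. A learner that checks flatness on individual examples attains $n^{-1/2}$, which is optimal. We find the exact order of the risk for every batch size between these extremes, and it has two transitions. We then give a first-order Langevin algorithm with the optimal rate. It differs from fSGLD by a per-example penalty evaluated at a random perturbation scale.

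## 2. Problem Setting and Multiscale fSGLD Algorithm

**Notation.** The letter $\xi$ denotes a standard Gaussian vector in $\mathbb R^d$, independent of everything else. We write $\gamma_t=\mathcal N(0,tI_d)$, $Q_tf(\theta)=\mathbb Ef(\theta+\sqrt t\,\xi)$ and $\Delta f=\operatorname{tr}\nabla^2f$. These operators act on the parameter. The sample $X_1,\dots,X_n$ consists of independent copies of $X$. For a function $h(\theta,x)$, we write $\mathbb E_Xh$ for its mean over $X$ and $\hat{\mathbb E}h$ for its mean over the sample. The ball $B(y,r)$ is open. Constants $c,C>0$ are universal and may change between occurrences.

### 2.1 Competing with Flat Minima

Let $U(\theta,x)\in[0,1]$ be a smooth loss, with risk $u=\mathbb E_XU$ and training loss $u_n=\hat{\mathbb E}U$. We call $\theta$ **$T$-flat** if
$$\mathbb E\big[(\Delta U(\theta+\sqrt t\,\xi,X))^2\big]\le T^2\qquad\text{for all }0\le t\le 1/T.\tag{1}$$
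This bounds the Hessian trace under perturbations up to the scale at which a trace of size $T$ changes the loss by a constant. The loss may be arbitrarily sharp in regions that these perturbations rarely visit.

Let $m$ divide $n$, and split the sample into $N=n/m$ fixed batches $I_1,\dots,I_N$ of size $m$. An **$m$-batch learner** receives the $N$ functions
$$\theta\mapsto\frac1m\sum_{i\in I_b}U(\theta,X_i),\qquad b=1,\dots,N,$$
and returns a possibly random $\hat\theta\in\mathbb R^d$. Its computation is unrestricted. The minimax excess risk is
$$\mathcal E_m=\sup_d\ \inf_{\hat\theta}\ \sup\ \big\{\mathbb Eu(\hat\theta)-u(\theta^\star)\big\}.$$
The infimum is over $m$-batch learners, which may know $T,R,\nu$. The inner supremum is over losses on $\mathbb R^d$ satisfying Assumption 3.1, laws of $X$, and $T$-flat points $\theta^\star$ with $|\theta^\star|\le R$ and $u(\theta^\star)\le\nu$.

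We call an $n$-batch learner a **landscape learner**, since it sees only $u_n$. Examples are the minimizers and Gibbs samples of the full-batch SAM objective, of local entropy, and of $u_n+\frac{\sigma^2}2\Delta u_n$, with any regularizer. Another is a sample from the Gibbs measure of fSGLD with weight decay $a>0$,
$$\pi^{\mathrm{fSGLD}}(\mathrm d\theta)\propto\exp\Big(-\beta\Big[Q_{\sigma^2}u_n(\theta)+\frac a2|\theta|^2\Big]\Big)\mathrm d\theta.\tag{2}$$
The case $\sigma=0$ corresponds to SGLD.

### 2.2 Multiscale fSGLD Algorithm

Fix $\sigma>0$, an integer $K\ge0$, and weights $p_0,\dots,p_K\in(0,\frac12]$ with sum at most $2$. Set
$$t_j=2^j\sigma^2,\qquad h_j=U-Q_{t_j}U\quad(j<K),\qquad h_K=U.$$
The objective and the weight decay are
$$F_n=Q_{\sigma^2}u_n+\sum_{j<K}p_j\,Q_{t_j}\hat{\mathbb E}[h_j^2],\qquad a=\frac1n\sum_{j=0}^K\frac1{p_jt_j}.\tag{3}$$

To estimate $\nabla F_n(\theta)$, draw a training example $x$ uniformly. Draw a scale $j<K$ with probability $p_j/\bar p$, where $\bar p=\sum_{j<K}p_j$. Draw $w\sim\mathcal N(\theta,t_jI_d)$ and then, independently given $w$, two points $w',w''\sim\mathcal N(w,t_jI_d)$. An unbiased estimate is
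$$G=\nabla U(\theta+\sigma\xi,x)+2\bar p\,\big[U(w,x)-U(w',x)\big]\big[\nabla U(w,x)-\nabla U(w'',x)\big].\tag{4}$$
The first term is the fSGLD gradient. The second is absent if $K=0$.

Starting from $\theta_0\sim\gamma_{1/(a\beta)}$, iterate
$$\theta_{k+1}=e^{-a\lambda}\theta_k-\frac{1-e^{-a\lambda}}a\,G_{k+1}+\sqrt{\frac{1-e^{-2a\lambda}}{a\beta}}\ \xi_{k+1},\tag{5}$$
where $G_{k+1}$ is a fresh estimate at $\theta_k$. This is the SGLD update with step size $\lambda$ and with the weight decay integrated exactly. The output is $\theta_k+\sigma\xi$. Each step uses three gradients and two loss values, and only $\theta_k$ is kept between steps.

### 2.3 Why Do Several Scales and Individual Examples Help?

The following calculation is informal. Perturbing a $T$-flat point at scale $\sigma$ costs about $\sigma^2T$ in risk. Locating a point of norm $R$ at this resolution takes about $R^2/\sigma^2$ nats, which gives an estimation error $R/(\sigma\sqrt n)$. The best balance is $\rho^{1/3}$, where $\rho=TR^2/n$.

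To improve it, we use two exact identities:
$$Q_tf-f=\frac12\int_0^tQ_r\Delta f\,\mathrm dr,\qquad\qquad Q_{\sigma^2}U=\sum_{j=0}^KQ_{t_j}h_j.\tag{6}$$
By the first, $h_j$ has size $t_jT$ near a flat point. The $j$th term of the second can then be estimated with error about $t_jT\cdot R/\sqrt{t_jn}+R^2/(t_jn)$. Summing up to $t_K\approx1/T$ gives $\sqrt\rho+R^2/(\sigma^2n)$, and the best balance becomes $\sqrt\rho$.

To benefit, a learner must verify that $h_j$ is small on individual examples. The landscape reveals only $\hat{\mathbb E}h_j$, in which large values can cancel.

## 3. Theoretical Results

We first state our assumption and the minimax theorem. We then give finite-time guarantees for multiscale fSGLD and for a cheaper variant. All proofs are in the appendix.

### 3.1 Assumptions

**Assumption 3.1 (Bounded smooth loss).** The function $U$ is measurable, takes values in $[0,1]$, and is twice continuously differentiable in $\theta$. Its gradient and Hessian are bounded in $(\theta,x)$.

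The derivative bounds are qualitative and do not enter the statistical rates. Only $M=\sup|\nabla U|$ appears later, in the discretization error. Throughout, $\nu\in[0,1]$ and
$$\rho=TR^2/n\in[1/n,1].$$

### 3.2 Minimax Rate for Learning Flat Minima

**Theorem 3.2.** *There are universal constants $c,C>0$ such that, for every $m$ dividing $n$,*
$$c\,\Psi_m\le\mathcal E_m\le C\,\Psi_m,\qquad \Psi_m=\sqrt\rho+\min\Big\{\frac{m\rho}{\log(2+m\sqrt\rho)},\ (\nu\rho)^{1/3}\Big\}.$$
*The lower bound holds even if the learner knows $U$, the point $\theta^\star$ is a global minimizer of $u$, $|\nabla U|\le C/R$, and $\|\nabla^2U\|_{\mathrm{op}}\le C/R^2$.*

For fixed $T,R$ and $\nu>0$, there are three regimes.

| Batch size | Order of $\mathcal E_m$ |
|---|---|
| $m\lesssim n^{1/2}$ | $n^{-1/2}$ |
| $n^{1/2}\lesssim m\lesssim n^{2/3}\log n$ | $m\big/\big(n\log(2+m/\sqrt n)\big)$ |
| $m\gtrsim n^{2/3}\log n$ | $n^{-1/3}$ |

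The last row covers all landscape learners, also when they are tuned by cross-validation with a bounded number of folds. The gap between the first and last rows disappears when $\nu\lesssim\sqrt\rho$. Thus per-example information matters for noisy problems, and not for those with a flat parameter of zero risk.

The rate for landscape learners is attained by the classical single-scale PAC-Bayes argument, which we record for completeness.

**Proposition 3.3.** *Let Assumption 3.1 hold. Put $\varepsilon=\max\{\sqrt\rho,(\nu\rho)^{1/3}\}$ and $a=2\varepsilon/R^2$. Let $\sigma\ge0$ and $\beta>0$ satisfy $\sigma^2+1/(a\beta)=\varepsilon/T$, and draw $\theta$ from (2). Then*
$$\mathbb Eu(\theta+\sigma\xi)\le u(\theta^\star)+4\varepsilon$$
*for every $T$-flat $\theta^\star$ with $|\theta^\star|\le R$ and $u(\theta^\star)\le\nu$.*

**Remark 3.4.** In the hard instances for $m=n$, the training loss has spurious wells that are exact translates of the well around $\theta^\star$. They have the same depth, Hessian and volume, so no choice of flatness measure helps. A minibatch run at a finite step size is not itself a landscape learner. The lower bound applies to such a run to the extent that its law approximates a target defined by $u_n$, which is the regime analyzed by Bruno et al. (2026).

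**Remark 3.5.** Condition (1) cannot be replaced by a bound on the Hessian at $\theta^\star$ alone. Appendix E gives problems in which every per-example loss vanishes on $B(\theta^\star,R/64)$, yet every learner has worst-case excess risk at least $1/4$.

### 3.3 Non-asymptotic Excess Risk Bounds for Multiscale fSGLD

Define the sampling error
$$\operatorname{Err}(k,\lambda)=e^{2\beta}\exp\big(-ae^{-3\beta}\lambda k\big)+\lambda\sqrt k\,\big(2e^{2\beta}\sigma^{-2}+162\beta M^2\big).$$
For a target accuracy $\varepsilon\in(0,1]$, we use the parameters
$$\sigma^2=\frac\varepsilon T,\qquad K=\Big\lceil\log_2\frac1\varepsilon\Big\rceil,\qquad p_j=\frac12\min\big\{2^{-j/2},\ \varepsilon\,(2^j\varepsilon)^{-3/2}\big\}.\tag{7}$$

**Theorem 3.6.** *Let Assumption 3.1 hold, let $\beta\ge n$, and run (3)–(5) with any parameters allowed in Section 2.2. For every $T>0$, every $T$-flat $\theta$, and all $k\ge1$ and $\lambda>0$,*
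$$\mathbb Eu(\theta_k+\sigma\xi)\le u(\theta)+2\sigma^2T+\sum_{j<K}p_j\min\{1,3t_jT\}^2+p_K+\frac a2|\theta|^2+\operatorname{Err}(k,\lambda).$$
*In particular, under (7) with $\varepsilon=\sqrt\rho$, every $T$-flat $\theta^\star$ with $|\theta^\star|\le R$ satisfies*
$$\mathbb Eu(\theta_k+\sigma\xi)\le u(\theta^\star)+33\sqrt{\frac{TR^2}n}+\operatorname{Err}(k,\lambda).$$

**Remark 3.7.** The dimension appears nowhere in these bounds. The sampling error is made small by first fixing a large $\lambda k$ and then decreasing $\lambda$. The resulting iteration count is exponential in $\beta$. At $\beta=n$, the tuned scale is $\sigma=(R^2/T)^{1/4}\beta^{-1/4}$. Its exponent is the endpoint $\eta=0$ of the coupling of Bruno et al. (2026), obtained here from a statistical trade-off.

### 3.4 A Variant with the Cost of fSGLD

The cancellation in Section 2.3 requires large per-example traces of both signs. If traces are bounded below, it suffices to randomize the perturbation scale of fSGLD. Even then, no fixed scale is enough.

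**Theorem 3.8.**

*(a) Let Assumption 3.1 hold and suppose $\Delta U\ge-\kappa$ for some $\kappa\ge0$. Let $\sigma>0$, $\beta\ge n$, $K=\lceil\frac12\log_2n\rceil$ and $a=2(K+1)/(n\sigma^2)$. Run (5) with*
$$G=\nabla U(\theta+2^{J/2}\sigma\xi,\,x),$$
*where $x$ is a uniform training example and $J\in\{0,\dots,K\}$ satisfies $\mathbb P(J\ge j)=2^{-j}$ for $j\le K$. For every $T>0$ and every $T$-flat $\theta$,*
$$\mathbb Eu(\theta_k+\sigma\xi)\le u(\theta)+(K+2)\Big[\sigma^2(T+\kappa)+\frac{|\theta|^2}{n\sigma^2}\Big]+\frac1{\sqrt n}+\operatorname{Err}(k,\lambda).$$

*(b) For every sufficiently large $n$, there is a problem satisfying Assumption 3.1 and $\Delta U\ge-C$, with a $C$-flat point $\theta^\star$ of norm at most $C$, for which the following holds with probability at least $1/2$ over the sample. Simultaneously for all $\sigma\ge0$ and $\beta,a>0$, if $\theta$ is drawn from (2), then both $\theta$ and $\theta+\sigma\xi$ have conditional expected risk at least $u(\theta^\star)+cn^{-1/3}$.*

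On the problem in (b), the algorithm in (a) with $\sigma=n^{-1/4}$ has excess risk $O(n^{-1/2}\log n)$ once the sampling error is small. It uses one gradient per step. The Gibbs measures of SGLD and fSGLD are polynomially worse, even if their hyperparameters are chosen with knowledge of the true risk.

## 4. Related Work and Discussions

**Flat Minima and Generalization.** PAC-Bayes bounds with Gaussian weight perturbations go back to Langford & Caruana (2001) and were developed by Dziugaite & Roy (2017). Proposition 3.3 follows this approach, in the form of Catoni (2007). Zhang et al. (2024) obtain a term of order $\sqrt{TR^2/n}$. They maximize the trace over all parameters and examples, assume a Lipschitz Hessian, and have a factor larger than one in front of the training loss. Lemire Paquin et al. (2026) derandomize PAC-Bayes bounds using Jacobian and Hessian estimates. Wen et al. (2023) and Schliserman et al. (2025) construct flat minimizers that generalize poorly, and the latter also prove lower bounds for particular sharpness-aware algorithms. Theorem 3.2 concerns all learners with given information and has matching upper and lower bounds.

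**Chaining and Variance Penalization.** Our upper bounds build on known techniques. Audibert & Bousquet (2007) combined PAC-Bayes bounds with chaining and empirical variances. Information-theoretic versions are due to Asadi et al. (2018) and, with Gaussian noise chains, Zhou et al. (2022). Lugosi & Neu (2022) use successive Gaussian smoothing for globally smooth losses and obtain a bound that grows with $d$. Maurer & Pontil (2009) showed that penalizing sample variance can outperform empirical risk minimization. Lemma B.2 is a version of the inequality of Mhammedi et al. (2019). What we add is the optimal rate under flatness of one point, its exact dependence on $m$, and the Langevin algorithms.

**Per-Example Sharpness.** Foret et al. (2021) observed that SAM generalizes better when sharpness is computed on smaller batches. Andriushchenko & Flammarion (2022) studied this effect further, and Baek et al. (2024) examined per-example SAM under label noise. Theorem 3.2 shows that such an effect can be information-theoretically unavoidable, although it does not analyze SAM itself. Amir et al. (2021) separate full-batch and stochastic gradient methods in convex problems by iteration complexity. Our separation concerns sample complexity and allows unlimited computation. Placing spurious minimizers on an exponentially large packing follows Feldman (2016).

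**SGLD and its Non-asymptotic Analyses.** The bounds of Raginsky et al. (2017) and Bruno et al. (2026) hold for dissipative losses and have constants exponential in both $d$ and $\beta$. We treat bounded losses with weight decay, for which the dependence on $d$ disappears. Our comparison with the diffusion follows the Girsanov approach of Raginsky et al. The idea of absorbing gradient noise into the Langevin noise is from Das et al. (2023).

## 5. Conclusion and Limitations

We determined the minimax cost of competing with a flat parameter. Its existence is enough for dimension-free learning, but the training-loss landscape does not contain enough information to learn at the best rate. Measuring flatness on individual examples and across perturbation scales recovers that rate, and a Langevin algorithm can do so with first-order information.

**Limitations and Future Directions.** The lower bounds are worst-case, their instances are not neural networks, and they concern learners that output a parameter. The batch model uses a fixed partition, and reshuffling can reveal more information. Our upper bounds are for perturbed outputs. The iteration bounds are exponential in $\beta$, and we report no experiments. It remains open whether the same separation occurs for natural architectures.

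## A. Appendix Roadmap

- Section B collects preliminary estimates.
- Section C proves Proposition 3.3, Theorem 3.6 and Theorem 3.8(a).
- Sections D and E prove the upper and lower bounds of Theorem 3.2.
- Section F proves Theorem 3.8(b).

## B. Preliminary Estimates

The first identity in (6) is the heat equation. The second telescopes because $Q_{t_j}h_j=Q_{t_j}U-Q_{t_{j+1}}U$ for $j<K$. Note also that $|h_j|\le1$.

**Lemma B.1.** *Let $\theta$ be $T$-flat. Then $Q_tu(\theta)\le u(\theta)+tT$ for all $t\ge0$. Moreover, for $j<K$ and $0\le s\le\sigma^2$,*
$$Q_{s+t_j}\mathbb E_X[h_j^2](\theta)\le\min\{1,3t_jT\}^2.$$

*Proof.* The first claim is trivial if $tT\ge1$, and otherwise follows from (1) and (6). The second is trivial if $3t_jT\ge1$. Otherwise, (6) and Jensen's inequality give
$$h_j^2\le\frac{t_j}4\int_0^{t_j}Q_r[(\Delta U)^2]\,\mathrm dr.$$
Apply $Q_{s+t_j}\mathbb E_X$ and use (1), noting that $s+t_j+r\le3t_j<1/T$. ∎

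**Lemma B.2.** *Let $h(\theta,x)\in[-1,1]$ and $p\in(0,\frac12]$. Let $\gamma$ be a fixed probability measure on $\mathbb R^d$, and let the probability measure $\mu$ depend on the sample. Then*
$$\mathbb E\int(\mathbb E_Xh-\hat{\mathbb E}h)\,\mathrm d\mu\le\mathbb E\Big[p\int\hat{\mathbb E}[h^2]\,\mathrm d\mu+\frac{\mathrm{KL}(\mu\|\gamma)}{pn}\Big].$$

*Proof.* Since $y-y^2\le\log(1+y)$ for $y\ge-\frac12$, we have
$$\mathbb E_Xe^{-ph-p^2h^2}\le1-p\,\mathbb E_Xh\le e^{-p\mathbb E_Xh}.$$
Hence $\Lambda=np(\mathbb E_Xh-\hat{\mathbb E}h)-np^2\hat{\mathbb E}[h^2]$ satisfies $\mathbb Ee^{\Lambda(\theta)}\le1$ for every $\theta$. The Donsker–Varadhan inequality gives $\int\Lambda\,\mathrm d\mu\le\mathrm{KL}(\mu\|\gamma)+\log\int e^\Lambda\,\mathrm d\gamma$. The last term has nonpositive expectation by Jensen's inequality. ∎

We use two standard facts. First, relative entropy with respect to the standard Gaussian contracts by the factor $e^{-2r}$ under $Z\mapsto e^{-r}Z+\sqrt{1-e^{-2r}}\,\xi$ (Bakry et al., 2014, Chapter 5). After rescaling, this reads
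$$\mathrm{KL}(\mu*\gamma_t\,\|\,\gamma_{s+t})\le\frac s{s+t}\,\mathrm{KL}(\mu\|\gamma_s).\tag{8}$$

Second, let $F$ be bounded and let $s=1/(a\beta)$. The measure $\pi_F\propto e^{-\beta F}\gamma_s$ minimizes $\int F\,\mathrm d\mu+as\,\mathrm{KL}(\mu\|\gamma_s)$ over $\mu$. Comparison with $\mu=\mathcal N(\theta,sI_d)$ gives
$$\int F\,\mathrm d\pi_F+as\,\mathrm{KL}(\pi_F\|\gamma_s)\le Q_sF(\theta)+\frac a2|\theta|^2\qquad\text{for every }\theta.\tag{9}$$

Finally, under (7) put $e_j=t_jT=2^j\varepsilon$. Then $1\le e_K<2$, $\sum_{j\le K}\sqrt{e_j}\le5$ and $\sum_j2^{-j/2}\le\frac72$. It follows that $\sum_jp_j\le2$ and
$$\sum_{j=0}^Kp_je_j^2\le\frac52\varepsilon,\qquad\sum_{j=0}^K\frac{\varepsilon^2}{p_je_j}\le2\varepsilon\sum_{j=0}^K\big(2^{-j/2}+\sqrt{e_j}\big)\le17\varepsilon.\tag{10}$$

## C. Risk Bounds for the Langevin Algorithms

Throughout this section, $s=1/(a\beta)$.

### C.1 Proof of Proposition 3.3

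Put $t=\sigma^2+s=\varepsilon/T$ and $p=\rho/(2\varepsilon^2)\le\frac12$, so that $a=1/(pnt)$. Let $\pi$ be the measure (2). Apply Lemma B.2 with $h=U$, $\mu=\pi*\gamma_{\sigma^2}$ and $\gamma=\gamma_t$. Using $U^2\le U$, then (8) and (9), we obtain
$$\begin{aligned}\mathbb E\int Q_{\sigma^2}u\,\mathrm d\pi&\le(1+p)\,\mathbb E\Big[\int Q_{\sigma^2}u_n\,\mathrm d\pi+as\,\mathrm{KL}(\pi\|\gamma_s)\Big]\\&\le(1+p)\Big[Q_tu(\theta^\star)+\frac a2R^2\Big].\end{aligned}$$
By Lemma B.1, the last bracket is at most $u(\theta^\star)+2\varepsilon$. Since $p\nu\le\varepsilon/2$, the excess risk is at most $4\varepsilon$. ∎

### C.2 Sampling Error

**Lemma C.1.** *Let $F=Q_{\sigma^2}\Phi$ with $0\le\Phi\le3$. Run (5) with unbiased estimates of $\nabla F$ satisfying $|G|\le9M$. Then the total variation distance between the law of $\theta_k$ and $\pi_F$ is at most $\operatorname{Err}(k,\lambda)$.*

*Proof.* Let
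$$\mathrm dY_t=-(\nabla F(Y_t)+aY_t)\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dB_t,\qquad Y_0\sim\gamma_s.$$
Let $\bar\theta_k$ follow (5) with exact gradients. We make three comparisons.

*The diffusion and $\pi_F$.* For $F=0$, the diffusion has spectral gap $a$. By the Holley–Stroock principle, changing the log-density by a function of oscillation at most $3\beta$ leaves a gap of at least $ae^{-3\beta}$ (Bakry et al., 2014, Chapter 4). Also $\mathrm d\gamma_s/\mathrm d\pi_F\le e^{3\beta}$. Thus the law of $Y_{\lambda k}$ is within total variation distance $e^{3\beta/2}\exp(-ae^{-3\beta}\lambda k)$ of $\pi_F$.

*The diffusion and $\bar\theta$.* We have $\nabla^2F(\theta)=\sigma^{-2}\mathbb E[\Phi(\theta+\sigma\xi)(\xi\xi^\top-I_d)]$. For symmetric $S$, the variance of $\xi^\top S\xi$ is $2\|S\|_{\mathrm F}^2$, while that of $\Phi(\theta+\sigma\xi)$ is at most $9/4$. By Cauchy–Schwarz, $\|\nabla^2F\|_{\mathrm F}^2\le9/(2\sigma^4)$.

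For the stationary diffusion, reversibility and the spectral theorem give
$$\mathbb E(f(Y_r)-f(Y_0))^2\le2r\beta^{-1}\int|\nabla f|^2\,\mathrm d\pi_F.$$
Apply this to each coordinate of $\nabla F$. Our path law has density at most $e^{3\beta}$ with respect to the stationary one. By Girsanov's theorem, the relative entropy of $Y$ with respect to the continuous interpolation of $\bar\theta$ is therefore
$$\frac\beta4\int_0^{\lambda k}\mathbb E\big|\nabla F(Y_t)-\nabla F(Y_{\lambda\lfloor t/\lambda\rfloor})\big|^2\mathrm dt\le\frac94k\lambda^2e^{3\beta}\sigma^{-4}.$$

*The chains $\theta$ and $\bar\theta$.* We may assume $162\beta\lambda M^2\le1$, since otherwise $\operatorname{Err}\ge1$. At a given point, let $\zeta,\zeta'$ be independent copies of $G-\nabla F$. They are centered and bounded by $18M$. A transition of $\theta$ is a mixture of shifts of the Gaussian transition of $\bar\theta$. Its $\chi^2$-divergence from that Gaussian equals
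$$\mathbb E\,e^{b\langle\zeta,\zeta'\rangle}-1,\qquad b=\frac\beta a\tanh\frac{a\lambda}2\le\frac{\beta\lambda}2.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, this is at most $(162\beta\lambda M^2)^2$. By the chain rule, the relative entropy over $k$ steps is at most $k$ times as large.

Pinsker's inequality and the triangle inequality complete the proof. ∎

### C.3 Proof of Theorem 3.6

Let $\mu$ be any sample-dependent probability measure. Apply Lemma B.2 to $h_j$ with $p=p_j$, posterior $\mu*\gamma_{t_j}$ and prior $\gamma_{s+t_j}$. By (8), the relative entropy is at most $(s/t_j)\mathrm{KL}(\mu\|\gamma_s)$. Sum over $j$, using (3), (6) and $h_K^2\le1$:
$$\mathbb E\int Q_{\sigma^2}u\,\mathrm d\mu\le\mathbb E\Big[\int F_n\,\mathrm d\mu+as\,\mathrm{KL}(\mu\|\gamma_s)\Big]+p_K.\tag{11}$$
For $\mu=\pi_{F_n}$, inequality (9) bounds the right side by
$$Q_{s+\sigma^2}u(\theta)+\sum_{j<K}p_j\,Q_{s+t_j}\mathbb E_X[h_j^2](\theta)+\frac a2|\theta|^2+p_K.$$
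Since $a\ge2/(n\sigma^2)$ and $\beta\ge n$, we have $s\le\sigma^2$. Lemma B.1 now gives the first bound of the theorem for an exact sample from $\pi_{F_n}$.

To pass to $\theta_k$, note that $F_n=Q_{\sigma^2}\Phi$ with
$$\Phi=u_n+\sum_{j<K}p_jQ_{t_j-\sigma^2}\hat{\mathbb E}[h_j^2]\in[0,3].$$
Also, (4) satisfies $|G|\le M+4\bar pM\le9M$. Apply Lemma C.1 conditionally on the sample. As $u\in[0,1]$, this adds at most $\operatorname{Err}(k,\lambda)$.

Under (7) with $\varepsilon=\sqrt\rho$, we have $aR^2=\sum_j\varepsilon^2/(p_je_j)$ and $p_K\le p_Ke_K^2$. By (10), the statistical terms sum to at most $(2+\frac{45}2+\frac{17}2)\varepsilon=33\varepsilon$. ∎

### C.4 Proof of Theorem 3.8(a)

Take $p_j=2^{-j-1}$, for which (3) gives the stated value of $a$. For $j<K$, (6) gives $h_j\le\kappa t_j/2$. Hence $h_j^2\le|h_j|\le\kappa t_j-h_j$. Since $p_j=\mathbb P(J>j)$ for $j<K$,
$$F_n\le Q_{t_0}u_n+\sum_{j<K}p_j(Q_{t_{j+1}}-Q_{t_j})u_n+\frac{K\kappa\sigma^2}2=\bar F_n+\frac{K\kappa\sigma^2}2,$$
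where $\bar F_n=\mathbb E_J\,Q_{t_J}u_n$.

Use (11) with $\mu=\pi_{\bar F_n}$, then (9) and Lemma B.1:
$$\mathbb E\int Q_{\sigma^2}u\,\mathrm d\pi_{\bar F_n}\le u(\theta)+(s+\mathbb Et_J)T+\frac{K\kappa\sigma^2}2+\frac a2|\theta|^2+2^{-K-1}.$$
Here $s\le\sigma^2$, $\mathbb Et_J=(1+K/2)\sigma^2$ and $2^{-K}\le n^{-1/2}$. The stated $G$ is unbiased for $\nabla\bar F_n$, and Lemma C.1 applies as before. ∎

## D. Upper Bound in Theorem 3.2

We need an empirical Bernstein inequality computed from batch sums. It must remain informative at confidence levels $e^{-x}$ with $x$ larger than the number of batches. This range produces the logarithm in $\Psi_m$.

**Lemma D.1.** *Let $Z_1,\dots,Z_n\in[-1,1]$ be i.i.d., with sample mean $\bar Z$ and batch sums $S_1,\dots,S_N$, where $N\ge2$. Put $L=\lfloor N/2\rfloor$ and*
$$\hat v=\frac1L\sum_{b=1}^LY_b,\qquad Y_b=\frac{(S_{2b}-S_{2b-1})^2}{2m}.$$
*Then $\mathbb E\hat v=\operatorname{Var}Z_1$. There is a universal $C_1\ge1$ such that, for every $x\ge1$, with probability at least $1-3e^{-x}$,*
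$$|\bar Z-\mathbb EZ_1|\le C_1e^{C_1x/N}\Big(\sqrt{\frac{\hat vx}n}+\frac xn\Big).\tag{12}$$

*Proof.* Let $v=\operatorname{Var}Z_1$. Bernstein's inequality gives $|\bar Z-\mathbb EZ_1|\le\sqrt{2vx/n}+2x/n$ with probability at least $1-2e^{-x}$. It suffices to prove that, with probability at least $1-e^{-x}$,
$$v\le Ce^{12x/N}(\hat v+x/n).\tag{13}$$
The difference $S_2-S_1$ is a sum of $m$ i.i.d. symmetric variables, each bounded by $2$ and of variance $2v$. Hence $\mathbb EY_1=v$ and $\mathbb EY_1^2\le3v^2+2v/m$. Also $L\ge N/3$.

*Case $x\le L/24$.* Chernoff's bound with $e^{-y}\le1-y+y^2/2$ for $y\ge0$ shows that, with probability at least $1-e^{-x}$,
$$v-\hat v\le\sqrt{\frac{2x\,\mathbb EY_1^2}L}\le\frac v2+2\sqrt{\frac{vx}{mL}}\le\frac{3v}4+\frac{4x}{mL}.$$
Thus $v\le4\hat v+48x/n$.

*Case $x>L/24$.* Put $A=288e^{4x/L}$. Since $1/m\le72x/n$, inequality (13) is immediate if $v\le A/m$. Otherwise the Berry–Esseen theorem, with constant $1$, gives
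$$\mathbb P(Y_1\le2v/A)\le\sqrt{2/A}+\frac4{\sqrt{2mv}}\le\sqrt{18/A}.$$
If $\hat v\le v/A$, at least half of the $Y_b$ are at most $2v/A$. This has probability at most $2^L(18/A)^{L/4}=e^{-x}$. Outside this event $v\le A\hat v$, which gives (13). ∎

**Reductions.** Every $m$-batch learner can compute $u_n$. Proposition 3.3 therefore gives $\mathcal E_m\le4(\sqrt\rho+(\nu\rho)^{1/3})$. Put $z=m\sqrt\rho$.

Suppose $N<16C_1$. Then $m\rho\ge1/(16C_1)$. Since $y\mapsto y/\log(2+y/\sqrt\rho)$ is increasing,
$$\frac{m\rho}{\log(2+z)}\ge\frac c{\log(2+\rho^{-1/2})}\ge c\rho^{1/3}.$$
So Proposition 3.3 already proves the upper bound in this case.

Suppose now that $N\ge16C_1$, and set
$$y=16C_1\Big(1+\frac z{\log(2+z)}\Big),\qquad\varepsilon=y\sqrt\rho.$$
It remains to show $\mathcal E_m\le C\varepsilon$, and we may assume $\varepsilon\le1$. From $\log(2+z)\le\sqrt{2+z}$ we get $y\ge\sqrt{2+z}$. Therefore $2y\log y\ge16C_1z$, which is equivalent to
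$$\rho\,\exp(16C_1m\rho/\varepsilon)\le\varepsilon^2.\tag{14}$$

**The learner.** Use the parameters (7). Let $\hat v_j(w)$ be the statistic of Lemma D.1 for $Z_i=h_j(w,X_i)$. It is determined by the batch losses, because $h_j$ is linear in $U$. Let $\tilde\theta$ be a measurably chosen minimizer over $|\theta|\le R$ of the continuous function
$$\tilde F=Q_{\sigma^2}u_n+\sum_{j=0}^Kp_jQ_{t_j}\hat v_j.$$
The learner outputs $\hat\theta=\tilde\theta+\sigma\xi$.

**Error at one scale.** Put $\delta_j=\mathbb E_Xh_j-\hat{\mathbb E}h_j$. Let $\Xi_j(w)$ be the least $x\ge1$ for which (12) holds with $Z_i=h_j(w,X_i)$. The right side of (12) increases with $x$, so Lemma D.1 gives $\mathbb P(\Xi_j(w)>x)\le3e^{-x}$. Hence $\mathbb Ee^{\Xi_j(w)/2}\le4$ for each fixed $w$.

Let $W_j=\tilde\theta+\sqrt{t_j}\,\xi$ and $\Xi=\Xi_j(W_j)$. Put $x_j=R^2/t_j=n\rho/e_j\ge\frac12$. The density of $\mathcal N(\tilde\theta,t_jI_d)$ with respect to $\gamma_{t_j}$ has $L^2(\gamma_{t_j})$-norm at most $e^{x_j/2}$. By Cauchy–Schwarz,
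$$\mathbb Ee^{\Xi/4}\le e^{x_j/2}\Big(\mathbb E\int e^{\Xi_j/2}\,\mathrm d\gamma_{t_j}\Big)^{1/2}\le2e^{x_j/2}\le e^{2x_j}.$$
Let $\vartheta=1/(16x_j)+2C_1/N\le\frac14$. Using $\Xi\le16x_je^{\Xi/(16x_j)}$ and Jensen's inequality,
$$\mathbb E\big[\Xi e^{2C_1\Xi/N}\big]\le16x_j\,\mathbb Ee^{\vartheta\Xi}\le16x_je^{8\vartheta x_j}\le Cx_je^{16C_1x_j/N}.$$
By the definition of $\Xi$ and the arithmetic–geometric mean inequality,
$$|\delta_j(W_j)|\le p_j\hat v_j(W_j)+\frac{C_1^2}{p_jn}\,\Xi e^{2C_1\Xi/N}.$$
Now $x_j/n=\rho/e_j$ and $x_j/N\le m\rho/\varepsilon$. Taking expectations and using (14) gives
$$\mathbb E\,Q_{t_j}\delta_j(\tilde\theta)\le p_j\,\mathbb E\,Q_{t_j}\hat v_j(\tilde\theta)+\frac{C\varepsilon^2}{p_je_j}.$$

**Summing the scales.** By (6), (10) and the minimality of $\tilde\theta$,
$$\mathbb Eu(\hat\theta)\le\mathbb E\tilde F(\tilde\theta)+C\varepsilon\le\mathbb E\tilde F(\theta^\star)+C\varepsilon.$$
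We have $\mathbb E\hat v_j\le\mathbb E_X[h_j^2]$. Lemma B.1, together with $h_K^2\le1\le e_K^2$, gives
$$\mathbb E\tilde F(\theta^\star)\le u(\theta^\star)+\varepsilon+9\sum_{j=0}^Kp_je_j^2\le u(\theta^\star)+C\varepsilon.\qquad∎$$

## E. Lower Bound in Theorem 3.2

We use two elementary estimates. If a ball $B$ of radius $r_1$ lies at distance at least $r_2$ from $y$, then
$$\mathbb P(y+\sqrt t\,\xi\in B)\le(r_1/r_2)^d\qquad\text{for all }t\ge0.\tag{15}$$
Indeed, the Gaussian density on $B$ is at most its infimum on $B(y,r_2)$, which is at most $1/\operatorname{vol}B(y,r_2)$.

For integers $0<r<m$ and $q\in(0,1)$,
$$\mathbb P(\operatorname{Bin}(m,q)=r)\ge\frac1{\sqrt{8r}}\exp\Big(-\frac{m(q-r/m)^2}{q(1-q)}\Big).\tag{16}$$
This follows from $\binom mr\ge(8r)^{-1/2}e^{mH(r/m)}$, where $H$ is the binary entropy in nats (Ash, 1965, Lemma 4.7.1), and from $\mathrm{KL}\le\chi^2$.

Fix a smooth $\psi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[1,\infty)$. Rescaling $\theta$ preserves $TR^2$, so we take $R=1$ and $T=n\rho\ge1$.

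**The instances.** Let $\varepsilon>0$, and let $r\ge0$ be an integer with $r/m\le\nu$ and $q:=r/m+\varepsilon\le\frac12$. By volume comparison, the unit ball contains $2^d$ points $y_l$ at mutual distances at least $\frac12$. Put
$$\phi_l(\theta)=\psi\big(32^2|\theta-y_l|^2\big),\qquad U(\theta,x)=q+\sum_{l=1}^{2^d}(x^l-q)\phi_l(\theta),\qquad x\in[0,1]^{2^d}.$$
The $\phi_l$ have disjoint supports. Therefore $U\in[0,1]$, its gradient and the operator norm of its Hessian are bounded by $C$, and $|\Delta\phi_l|\le C_0d$ for a universal $C_0$.

Draw a hidden index $l_\star$ uniformly. Given $l_\star$, let $X^{l_\star}=r/m$, and let the other coordinates of $X$ be independent Bernoulli variables with mean $q$. Then $u=q-\varepsilon\phi_{l_\star}$. Thus $\theta^\star=y_{l_\star}$ is a global minimizer with risk $r/m$. Every point outside the support of $\phi_{l_\star}$ has excess risk $\varepsilon$.

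**Indistinguishability.** The learner's input is a function of the batch sums of the coordinates of the $X_i$. Let $\mathcal S$ be the set of coordinates whose $N$ batch sums all equal $r$, and put $\alpha=\mathbb P(\operatorname{Bin}(m,q)=r)$.

Under $l_\star=l$, the probability of an array of batch sums is $\mathbf 1\{l\in\mathcal S\}\,\alpha^{-N}$ times its probability when all coordinates are Bernoulli. So, given the array, $l_\star$ is uniform on $\mathcal S$. Moreover $|\mathcal S|-1\sim\operatorname{Bin}(2^d-1,\alpha^N)$, which gives $\mathbb E[1/|\mathcal S|]\le2^{-d}\alpha^{-N}$. Averaging over $l_\star$, every $m$-batch learner satisfies
$$\mathbb Eu(\hat\theta)-u(\theta^\star)\ge\varepsilon\,\big(1-2^{-d}\alpha^{-N}\big).\tag{17}$$
The choice $r=0$, $\varepsilon=\frac12$, $d=n+1$ proves Remark 3.5.

**Flatness.** Now take $d=\lfloor T/(2C_0\varepsilon)\rfloor$. Since $T\ge1$, there are universal $c_0,c_1>0$ such that $\varepsilon\le c_0$ implies
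$$2^{-d}\le\varepsilon,\qquad(d-1)\log2\ge c_1T/\varepsilon.$$
By (15), the point $\theta^\star+\sqrt t\,\xi$ lies in the support of some $\phi_l$ with $l\ne l_\star$ with probability at most $2^d8^{-d}$. Hence, for all $t$,
$$\mathbb E\big[(\Delta U(\theta^\star+\sqrt t\,\xi,X))^2\big]\le C_0^2d^2(\varepsilon^2+4^{-d})\le T^2.$$
So $\theta^\star$ is $T$-flat. Since $T/N=m\rho$, inequality (17) gives $\mathcal E_m\ge\varepsilon/2$ whenever
$$\varepsilon\le c_0\qquad\text{and}\qquad\varepsilon\log(1/\alpha)\le c_1m\rho.\tag{18}$$

**The first term of $\Psi_m$.** Take $r=0$. Then $\log(1/\alpha)\le2m\varepsilon$, so (18) holds with $\varepsilon=c\sqrt\rho$ for small $c$.

**The second term of $\Psi_m$.** Put $z=m\sqrt\rho$ and $\varepsilon_1=\min\{m\rho/\log(2+z),(\nu\rho)^{1/3}\}$. By the previous step, we may assume $\varepsilon_1\ge2\sqrt\rho$. This implies $z\ge1$ and $\nu\ge8\sqrt\rho$, so $m\nu\ge8$. Take
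$$\varepsilon=c\,\varepsilon_1\ \text{ with }c\le\tfrac14,\qquad r=\min\big\{\lceil z^4\rceil,\ \lfloor m\nu/4\rfloor\big\}\ge1.$$
Then $r/m\le\nu$, $q\le\frac12$ and $m\varepsilon\le z^2$. By (16) and $q(1-q)\ge r/(2m)$,
$$\log\frac1\alpha\le\frac12\log(8r)+\frac{2(m\varepsilon)^2}r\le6\log(2+z)+\frac{16m\varepsilon^2}\nu.$$
Thus $\varepsilon\log(1/\alpha)\le(6c+16c^3)m\rho$, and (18) holds for small $c$.

Together, the two choices give $\mathcal E_m\ge c\Psi_m$. ∎

## F. Proof of Theorem 3.8(b)

Let $d=\lceil10n^{1/3}\rceil$, $\varepsilon=1/d$ and $D=10^4$. Asymptotic notation refers to $n\to\infty$ and is uniform in $\theta,x,\sigma,\beta,a$. Superscripts in parentheses denote coordinates.

**The instance.** Let $y_\pm=(D,\pm10,0,\dots,0)$ and $\theta^\star=y_+$. With $\psi$ as in Section E, put
$$\phi_+(\theta)=\psi(|\theta-y_+|^2),\qquad\phi_-(\theta)=\psi(|\theta-y_-|^2/36).$$
Let $\chi$ be a fixed smooth function of $\theta^{(1)}$ with values in $[0,1]$, equal to $0$ below $D-20$ and to $1$ above $D-10$.

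Choose $2^{d-1}$ points $y_l$ in the hyperplane $\theta^{(2)}=0$, with norms at most $D/2$ and mutual distances at least $D/4$. Fix a smooth, concave, nondecreasing $\Gamma$ with $\Gamma(y)=y$ on $[0,\frac12]$ and $\Gamma=1$ on $[2,\infty]$. Put
$$\omega_l(\theta)=\Gamma\big((21/|\theta-y_l|)^{d-2}\big).$$
The argument of $\Gamma$ is harmonic away from $y_l$. For large $d$, the function $\omega_l$ therefore has the following properties:

- $\omega_l=1$ on $B(y_l,20)$;
- $-Cd^2\le\Delta\omega_l\le0$, and $\Delta\omega_l=0$ outside $B(y_l,22)$;
- $\omega_l\le50^{2-d}$ outside $B(y_l,D/8)$.

The balls $B(y_l,D/8)$ are disjoint, and $\chi$ and $\phi_\pm$ vanish on them. Let the $X^l$ be independent and uniform on $\{0,2\}$, and define
$$V(\theta,x)=\chi+\varepsilon\phi_++\frac\varepsilon2\phi_-+\sum_lx^l\omega_l,\qquad U=1-V/3.$$
Then $0\le V\le2+o(1)$, Assumption 3.1 holds, and $\Delta U\ge-C$. By (15), the point $\theta^\star+\sqrt t\,\xi$ lies in $\bigcup_lB(y_l,22)$ with probability at most $4^{-d}$. We have $|\Delta U|\le Cd^2$ on this set and $|\Delta U|\le C$ outside it. So $\theta^\star$ is $C$-flat.

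The function $\mathbb E_XV$ is at least $1+\varepsilon$ at $\theta^\star$. It is at most $1+\varepsilon+o(\varepsilon)$ everywhere, and at most $1+\varepsilon/2+o(\varepsilon)$ outside $B(y_+,1)$. It therefore suffices to show that each of the two outputs lies in $B(y_+,1)$ with probability at most $2/3$.

**The event.** By (16), the sample mean of a given $X^l$ is at least $1+2\varepsilon$ with probability at least
$$(8n)^{-1/2}e^{-16n\varepsilon^2}\ge(8n)^{-1/2}e^{-d/50}.$$
There are $2^{d-1}$ independent coordinates, so some $l$ has this property with probability tending to one. Fix such a sample and such an $l$. Write $V_n=\hat{\mathbb E}V$, and let $\pi$ be the measure (2).

**Small scales: $\sigma\sqrt d\le3$.** Here $\mathbb P(|\sigma\xi|>6)\le e^{-d/2}=o(\varepsilon)$. For $|y|<7$ and large $n$, it follows that
$$Q_{\sigma^2}V_n(y_++y)\le1+\varepsilon+o(\varepsilon)\le1+2\varepsilon-o(\varepsilon)\le Q_{\sigma^2}V_n(y_l+y).$$
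Also $|y_l+y|\le|y_++y|$. Hence $\pi(B(y_+,7))\le\pi(B(y_l,7))$, and so $\pi(B(y_+,7))\le\frac12$. Both outputs lie in $B(y_+,1)$ with probability at most $\frac12+o(1)$.

**Large scales: $\sigma\sqrt d>3$.** Let $P_r=\mathbb P(|\sigma\xi|<r)$. Dilating the unit ball gives, for large $d$,
$$P_2\ge2^de^{-3/(2\sigma^2)}P_1\ge(2e^{-1/6})^dP_1\ge8P_1.$$
By Anderson's inequality, no unit ball has $\gamma_{\sigma^2}$-measure larger than $P_1$. So $\theta+\sigma\xi$ lies in $B(y_+,1)$ with probability at most $P_1\le\frac18$.

For the unperturbed output, let a prime denote reflection of the second coordinate. This reflection preserves the norm, $\chi$ and every $\omega_l$. Let $g$ be the density of $\gamma_{\sigma^2}$. For $\theta\in B(y_+,1)$,
$$Q_{\sigma^2}V_n(\theta')-Q_{\sigma^2}V_n(\theta)=\varepsilon\int\Big[\frac12\phi_-(w')-\phi_+(w)\Big]g(\theta-w)\Big(1-e^{-2\theta^{(2)}w^{(2)}/\sigma^2}\Big)\mathrm dw.$$
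Both terms in the bracket are supported where $4\le w^{(2)}\le16$. There the last factor is positive and, by concavity, varies by a factor of at most $4$. Furthermore,
$$\int\phi_-(w')\,g(\theta-w)\,\mathrm dw\ge P_2\ge8P_1\ge8\int\phi_+(w)\,g(\theta-w)\,\mathrm dw.$$
The difference is therefore nonnegative. Thus $\pi(B(y_+,1))\le\pi(B(y_-,1))$, and so $\pi(B(y_+,1))\le\frac12$.

In both cases the conclusion holds for all $\beta$ and $a$. Each output has excess risk at least $\varepsilon/18-o(\varepsilon)\ge cn^{-1/3}$. ∎
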